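# Coderivative and Solvability of Inclusions without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous mapping on a Hilbert space, monotonicity is equivalent to positive semi-definiteness of the Fréchet coderivative. For set-valued mappings the coderivative condition is much weaker than monotonicity. We show that it nevertheless yields the main existence theorems of monotone operator theory. On a reflexive Banach space, every coercive mapping with nonempty closed graph and positive semi-definite coderivative is surjective. If such a mapping is bounded on bounded sets, then, even when it is not coercive, its sum with any coercive maximal monotone operator is surjective. In a separable Hilbert space we obtain existence, a Filippov estimate and a relaxation theorem for $\dot x+A(x)+T(t,x)\ni0$. Here $A$ is maximal monotone and $T$ is measurable, of linear growth and closed-graph in $x$, with coderivative bounded below. No convexity, compactness or continuity of the values of $T$ is assumed.

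*2020 Mathematics Subject Classification:* 47H05, 49J53, 47J22, 34G25.

*Key words and phrases:* Coderivative, Positive semi-definiteness, Surjectivity, Nonconvex differential inclusion, Relaxation.

## 1. Introduction

Monotonicity is valued mainly for the equations it allows one to solve. Coercive maximal monotone operators on reflexive spaces are surjective [8, 24], and on Hilbert spaces maximal monotone operators generate well-posed evolutions [5].

Chieu and Trang [12] proposed to test monotonicity by the condition

$$\langle u^*,u\rangle\ge0\quad\text{whenever }(x,v)\in\operatorname{gph}T,\ u^*\in\widehat D^*T(x,v)(u).\tag{1.1}$$

They proved that (1.1) implies monotonicity for norm-to-weak\* continuous single-valued mappings on Asplund spaces, and characterizes it on Hilbert spaces. For set-valued mappings the implication fails: the constant mapping $x\mapsto[0,1]$ satisfies (1.1). Chieu, Lee, Mordukhovich and Nghia [11] recovered a characterization of maximal monotonicity in Hilbert spaces by adding hypomonotonicity, and a local version is given in [18]. Hypomonotonicity compares pairs of points, as monotonicity does, and it excludes even constant set-valued mappings. This leaves the question of what (1.1) gives by itself.

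The first purpose of this paper is to *derive the Minty–Browder surjectivity theorem from* (1.1), *in every reflexive space, with no monotonicity assumption*. The usual proof takes a weak limit of approximate solutions. That is impossible here, because the graph need not be weak-strong closed and the values need not be convex. Surjectivity results for nonmonotone mappings are known for relaxed one-sided Lipschitz mappings with convex values [3, 23], and through selection and Leray–Schauder principles [7]. We instead construct approximate solutions that converge in norm.

The second purpose is to *solve differential inclusions under* (1.1). For nonconvex Lipschitz right-hand sides, existence, stability and relaxation go back to Filippov and Ważewski; see [16], and [17] for semilinear problems in infinite dimensions. One-sided Lipschitz versions require convex values or continuity [2, 13, 14]. For nonconvex upper semicontinuous right-hand sides, solutions may fail to exist. They do exist in $\mathbb R^n$ under cyclic monotonicity [4] or weak componentwise monotonicity [15], and the authors of [15] expected further classes of monotone type. We show that (1.1) defines such a class, also in infinite dimensions and in the presence of an arbitrary maximal monotone term.

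Section 2 gathers the tools. Section 3 contains the surjectivity theorems. Section 4 describes (1.1) in terms of resolvents on Hilbert spaces, and Section 5 treats differential inclusions.

## 2. Preliminaries

All spaces are real. Throughout, $X$ and $Y$ are reflexive Banach spaces and $H$ is a Hilbert space. The *Fréchet normal cone* to a set $\Gamma$ at $z\in\Gamma$ is

$$\widehat N(z;\Gamma)=\{z^*\mid\langle z^*,z'-z\rangle\le o(\|z'-z\|)\text{ for }z'\in\Gamma\}.$$

The *Fréchet coderivative* of $T:X\rightrightarrows X^*$ at $(x,v)\in\operatorname{gph}T$ is

$$\widehat D^*T(x,v)(u)=\{u^*\in X^*\mid(u^*,-u)\in\widehat N((x,v);\operatorname{gph}T)\},\qquad u\in X.$$

**Definition 2.1.** A mapping $T:X\rightrightarrows X^*$ is a *PSD mapping* if its graph is nonempty and norm closed and (1.1) holds.

The values of a PSD mapping are allowed to be empty. We call $T$ *bounded* if it maps bounded sets to bounded sets.

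Fréchet normals to a product are products of normals, and they transform by the adjoint derivative under $C^1$ diffeomorphisms [20, Proposition 1.2 and Corollary 1.15]. Hence inverses, translates and products of PSD mappings are PSD. A closed union of PSD graphs is PSD, since a normal to the union is normal to each member through the base point. On $H$, the mapping $T+\sigma I$ satisfies (1.1) exactly when $\langle u^*,u\rangle\ge-\sigma\|u\|^2$ for all $u^*\in\widehat D^*T(x,v)(u)$.

Definition 2.1 is unaffected by renorming. By [26] we may assume that $X$ and $X^*$ are locally uniformly convex, and likewise for $Y$. Then $\frac12\|\cdot\|^2$ is $C^1$ on both spaces, with derivatives $J$ and $J^{-1}$. We use the function

$$D(u,p)=\tfrac12\|u\|^2+\tfrac12\|p\|^2-\langle p,u\rangle,\qquad u\in X,\ p\in X^*,$$

familiar from Simons' treatment of monotone operators [25]. It satisfies

$$\tfrac12(\|u\|-\|p\|)^2\le D(u,p)\le\langle Ju-p,\,u-J^{-1}p\rangle.\tag{2.1}$$

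The second inequality holds because $D(\cdot,p)$ is convex and vanishes at $J^{-1}p$. Moreover,

$$p_k\to p,\quad D(u_k,p_k)\to0\quad\Longrightarrow\quad u_k\to J^{-1}p.\tag{2.2}$$

Indeed, $\|u_k\|\to\|p\|$ and $\langle p,u_k\rangle\to\|p\|^2$, so local uniform convexity applies.

The next statement is the subdifferential variational principle, applied to the indicator function of $\Gamma$ minus $\Phi$.

**Theorem 2.2** (see [20, Theorem 2.28]). *Let $\Gamma$ be a nonempty closed subset of a reflexive space, and let $\Phi$ be a $C^1$ function bounded above on $\Gamma$. For every $\delta>0$ there is $z\in\Gamma$ with*

$$\Phi(z)\ge\sup_\Gamma\Phi-\delta,\qquad\operatorname{dist}\big(\nabla\Phi(z),\widehat N(z;\Gamma)\big)<\delta.$$

We also use the fact that a continuous convex function on an open ball of $X$ is Fréchet differentiable at some point [21].

In Hilbert spaces the following lemma is known [10, 22]. We include the short argument for reflexive spaces.

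**Lemma 2.3.** *Every maximal monotone operator $A:X\rightrightarrows X^*$ is a PSD mapping.*

*Proof.* The graph is nonempty and closed. After a translation, let $(u^*,-u)$ be a Fréchet normal at $(0,0)\in\operatorname{gph}A$. By [24, Proposition 1], for $t>0$ there is $(x,v)\in\operatorname{gph}A$ with $v-tu^*=-J(x+tu)$. Put $s=\|x+tu\|=\|v-tu^*\|$. Expanding $\langle v-tu^*,x+tu\rangle=-s^2$ and using $\langle v,x\rangle\ge0$, we get

$$s^2\le t\big(\langle u^*,x\rangle-\langle v,u\rangle\big)+t^2\langle u^*,u\rangle.$$

Thus $s$, $\|x\|$ and $\|v\|$ are $O(t)$ as $t\downarrow0$. By normality the bracket is at most $o(t)$. Hence $\langle u^*,u\rangle\ge0$. ∎

**Example 2.4.** Let $G:H\rightrightarrows H$ have nonempty closed values and be $\sigma$-Lipschitz for the Hausdorff distance. Testing a normal $(u^*,-u)$ along the increments $tu^*$ gives $\|u^*\|\le\sigma\|u\|$. So $G+\sigma I$ is a PSD mapping.

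On $\mathbb R^2=\mathbb C$ one may take $\sigma=1$ and $G(z)=\{w\mid w^2=z|z|\}$. Then $G+I$ has at most two values at each point and no continuous selection near $0$. It therefore contains no maximal monotone operator.

## 3. Coderivative and Surjectivity

Our main result on zeros reads as follows. It also shows that approximate zeros are close to exact ones in the seminorm defined by a linear monotone term.

**Theorem 3.1.** *Let $X$ be reflexive and let $T:X\rightrightarrows X^*$ be a PSD mapping. Let $B:X\to X^*$ be bounded, linear and monotone (possibly zero), and put $M=T+B$. Suppose that for some $\rho\ge0$,*

$$\langle r,w\rangle\ge-\rho\|r\|\quad\text{for all }(w,r)\in\operatorname{gph}M.\tag{3.1}$$

*Then $M$ has a zero. Moreover, for each $s\ge\rho$ there is $C$, depending only on $X$ and $s$, such that every $(\bar w,\bar r)\in\operatorname{gph}M$ with $\|\bar w\|\le s$ admits a zero $w$ of $M$ with*

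$$\langle B(w-\bar w),w-\bar w\rangle\le C\|\bar r\|.\tag{3.2}$$

If $M$ is monotone and has a zero $w_0$, then (3.1) holds with $\rho=\|w_0\|$. So for maximal monotone operators (3.1) is necessary as well as sufficient. The next example shows that (1.1) cannot be replaced by monotonicity, or by a one-sided Lipschitz condition.

**Example 3.2.** On $\mathbb R$, let $T(x)=\{x/|x|\}$ for $x\ne0$ and $T(0)=\{-1,1\}$. This mapping is bounded and monotone, has closed graph and satisfies (3.1), but it has no zero. Condition (1.1) fails at $(0,1)$, where $-1\in\widehat D^*T(0,1)(1)$.

The proof maximizes an auxiliary function depending on a parameter $g$. The coderivative condition forces suitable maximizing sequences to be approximate zeros. Differentiability of the optimal value in $g$ forces them to converge. This last device is the one used in the theory of farthest points; compare Asplund [1].

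*Proof of Theorem 3.1.* Since the graph is nonempty, it suffices to prove the second assertion. We may assume $\bar r\ne0$. Put

$$\kappa=1/\|\bar r\|,\qquad L=(s+2)^2+3,\qquad\beta(d)=\langle Bd,d\rangle,\qquad S=\tfrac12(B+B^*).$$

We shall find a zero $w$ with $\kappa\beta(w-\bar w)\le4L$.

*Step 1: the auxiliary problem.* Let $\Gamma\subset X\times X^*\times\mathbb R$ be the closure of

$$\{(w,p,\lambda)\mid\lambda>0,\ -\lambda p\in M(w)\}.$$

Since $\operatorname{gph}M$ is closed, $-\lambda p\in M(w)$ on all of $\Gamma$. By (3.1), $\langle p,w\rangle\le s\|p\|$ on $\Gamma$. For $\|g\|<1$ and $0\le\eta\le1$ define

$$\Phi_\eta(w,p,\lambda)=\langle p,w-g\rangle-\tfrac12\|p\|^2-\kappa L\lambda-\tfrac\kappa2\beta(w-\bar w)-\eta D(w-g,p).$$

On $\Gamma$, the first two terms add up to at most

$$(s+1)\|p\|-\tfrac12\|p\|^2\le\tfrac12(s+1)^2.$$

At the point $(\bar w,-\kappa\bar r,\|\bar r\|)\in\Gamma$ we have

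$$\Phi_\eta\ge-L-(s+\tfrac32)-\tfrac12(s+2)^2.$$

Consequently every point of $\Gamma$ at which $\Phi_\eta\ge\sup_\Gamma\Phi_\eta-1$ satisfies

$$\tfrac\kappa2\beta(w-\bar w)+\eta D(w-g,p)\le2L-2.\tag{3.3}$$

The components $p$ of these points form a bounded set. For fixed $\eta>0$, so do the components $w$, by (2.1) and (3.3).

If such a point has $\lambda=0$, then $w$ is the required zero. From now on we assume that this never happens.

The function $R(g)=\sup_\Gamma\Phi_0$ is a supremum of affine functions of $g$. It is finite and bounded above on the open unit ball, so it is convex and continuous there. Fix a point $g$ at which $R$ is Fréchet differentiable.

*Step 2: normals to $\Gamma$.* On the region $\lambda>0$, the diffeomorphism

$$(w,p,\lambda)\mapsto(w,-\lambda p-Bw,\lambda)$$

carries $\Gamma$ onto $\operatorname{gph}T\times(0,\infty)$. Thus each Fréchet normal to $\Gamma$ at such a point has the form

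$$(\alpha,\zeta,\gamma)=(u^*+B^*y,\ \lambda y,\ \langle p,y\rangle),$$

where $(u^*,-y)$ is a Fréchet normal to $\operatorname{gph}T$. By (1.1),

$$\langle\alpha,\zeta\rangle\ge\lambda^{-1}\beta(\zeta),\qquad\langle p,\zeta\rangle=\lambda\gamma.\tag{3.4}$$

*Step 3: almost maximal points have small $D$ and $\lambda$.* Fix $\eta\in(0,1]$ and apply Theorem 2.2 to $\Phi_\eta$ with $0<\delta<\min\{1,\kappa\}$. For the resulting point $(w,p,\lambda)$ write

$$u=w-g,\qquad d=w-\bar w,\qquad a=Ju-p,\qquad b=u-J^{-1}p.$$

There is a normal to $\Gamma$ at this point with

$$\alpha=p-\kappa Sd-\eta a+e_1,\qquad\zeta=(1+\eta)b+e_2,\qquad\gamma=-\kappa L+e_3,$$

where each $e_i$ has norm at most $\delta$. Substitution in (3.4) gives

$$\lambda^{-1}\beta(\zeta)\le-\lambda(\kappa L-\delta)-\kappa\langle Sd,\zeta\rangle-\eta\langle a,\zeta\rangle+\delta\|\zeta\|.$$

The form $\beta$ is nonnegative, so the Cauchy–Schwarz inequality and (3.3) yield

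$$-\kappa\langle Sd,\zeta\rangle\le\lambda^{-1}\beta(\zeta)+\tfrac14\lambda\kappa^2\beta(d)\le\lambda^{-1}\beta(\zeta)+\lambda\kappa(L-1).$$

Combining the last two displays, we obtain

$$\eta(1+\eta)\langle a,b\rangle+(\kappa-\delta)\lambda\le\delta\big(\|\zeta\|+\|a\|\big).$$

For fixed $\eta$, the vectors $a$ and $\zeta$ stay bounded as $\delta\downarrow0$, by Step 1. In view of (2.1), both $D(u,p)$ and $\lambda$ tend to $0$.

Taking $\eta=1/k$ and then $\delta$ small enough, we get points $z_k=(w_k,p_k,\lambda_k)\in\Gamma$ such that

$$\Phi_{1/k}(z_k)\ge\sup_\Gamma\Phi_{1/k}-\tfrac1k,\qquad D(w_k-g,p_k)+\lambda_k\le\tfrac1k.$$

The functions $\Phi_{1/k}$ increase pointwise to $\Phi_0$, so their suprema increase to $R(g)$. Therefore $\varepsilon_k:=R(g)-\Phi_0(z_k)\to0$.

*Step 4: convergence.* For small $q\in X$, the definition of $R$ gives

$$R(g)-\varepsilon_k-\langle p_k,q\rangle\le R(g+q)=R(g)+\langle\nabla R(g),q\rangle+o(\|q\|).$$

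Taking the supremum over $\|q\|=t$, we find

$$\|p_k+\nabla R(g)\|\le(\varepsilon_k+o(t))/t.$$

Let $k\to\infty$ and then $t\downarrow0$. It follows that $p_k\to p:=-\nabla R(g)$ in norm. By (2.2), $w_k\to w:=g+J^{-1}p$ in norm.

Since $-\lambda_kp_k\in M(w_k)$ and $\lambda_kp_k\to0$, we have $0\in M(w)$. Finally, (3.3) passes to the limit and gives $\kappa\beta(w-\bar w)\le4L$. ∎

We call $T$ *coercive at* $\xi$ if $\langle v,x-\xi\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ with $(x,v)\in\operatorname{gph}T$. This holds vacuously when the domain is bounded.

**Corollary 3.3.** *A PSD mapping on a reflexive space that is coercive at some point is surjective.*

*Proof.* Translate the point to $0$ and let $f\in X^*$. On the graph of $T-f$ we have $\langle r,w\rangle\ge0$ whenever $\|w\|$ exceeds some $\rho$. This implies (3.1). ∎

We turn to sums. A sum need not have closed graph, so Theorem 3.1 cannot be applied to it directly.

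**Theorem 3.4.** *Let $X,Y$ be reflexive and let $K:X\to Y$ be bounded and linear. Let $A:X\rightrightarrows X^*$ be maximal monotone with $\xi\in\operatorname{dom}A$, and let $T:Y\rightrightarrows Y^*$ be a bounded PSD mapping. Assume one of the following:*

(i) *$A$ is coercive at $\xi$;*

(ii) *$T$ is coercive at $K\xi$, and $\|Kx\|\ge k\|x\|$ for some $k>0$ and all $x$.*

*Then $A+K^*TK$ is surjective.*

*Suppose in addition that $X=Y=H$, $K=I$ and $A=A_0+cI$, with $A_0$ maximal monotone and $c>0$. Then*

$$\operatorname{dist}\big(x_n,(A+T)^{-1}(f)\big)\to0\tag{3.5}$$

*for all bounded sequences $(x_n,a_n)\in\operatorname{gph}A$ and $(y_n,v_n)\in\operatorname{gph}T$ with $y_n-x_n\to0$ and $a_n+v_n\to f$.*

The a priori bound comes from the following set-valued counterpart of the mean value argument in [12].

**Lemma 3.5.** *Let $T:Y\rightrightarrows Y^*$ be a bounded PSD mapping. For all $(\bar y,\bar v)\in\operatorname{gph}T$, $p\in Y$ and $\delta>0$ there is $(y,v)\in\operatorname{gph}T$ with*

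$$\|y-\bar y-p\|\le\delta,\qquad\langle v-\bar v,p\rangle\ge-\delta.$$

*Proof.* We may assume $\delta<1$. Let $\Gamma$ be the set of triples $(y,v,\theta)\in\operatorname{gph}T\times[0,1]$ with $\|y-\bar y\|\le\|p\|+1$. Put

$$\Phi(y,v,\theta)=\langle v-\bar v,p\rangle+\tfrac\delta2\theta-N\|y-\bar y-\theta p\|^2.$$

The set $\Gamma$ is closed and bounded, and $\Phi(\bar y,\bar v,0)=0$. Fix $N$ so large that every point of $\Gamma$ with $\Phi\ge-\delta/2$ has $\|y-\bar y-\theta p\|\le\delta$. At such points the constraint on $\|y-\bar y\|$ is inactive, and $\langle v-\bar v,p\rangle\ge-\delta$.

Apply Theorem 2.2 with tolerance $\varepsilon<\delta/2$, and write $j=2NJ(y-\bar y-\theta p)$ at the resulting point. The pair $(-j,p)$ lies within $O(\varepsilon)$ of a normal to $\operatorname{gph}T$. Hence (1.1) gives $\langle j,p\rangle\ge-O(\varepsilon)$.

If $\theta<1$, the $\theta$-component of the same normal is nonpositive, so $\delta/2+\langle j,p\rangle\le O(\varepsilon)$. This is impossible for small $\varepsilon$. Thus $\theta=1$. ∎

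*Proof of Theorem 3.4.* Let $(y,v)\in\operatorname{gph}T$, and choose $e$ with $\|e\|\le1$ and $\langle v,e\rangle=\|v\|$. Apply Lemma 3.5 at $(y,v)$ with $p=K\xi+e-y$ and $\delta=1$. The point it produces lies over the ball of radius $2$ about $K\xi$, on which $T$ is bounded. Hence there is $m$, independent of $(y,v)$, such that

$$\langle v,y-K\xi\rangle\ge\|v\|-m(1+\|y-K\xi\|).\tag{3.6}$$

Fix $f\in X^*$. We use the standard "monotone plus skew" formulation; see [6]. On $Y^*\times X$ put

$$\mathbf T(v,x)=T^{-1}(v)\times(A(x)-f),\qquad B(v,x)=(-Kx,K^*v),\qquad M=\mathbf T+B.$$

By Lemma 2.3, $\mathbf T$ is a PSD mapping, and $B$ is skew. Elements of $M(v,x)$ have the form

$$r=(y-Kx,\ a+K^*v-f),\qquad v\in T(y),\ a\in A(x).$$

So every zero $(v,x)$ of $M$ gives $f\in A(x)+K^*T(Kx)$. Also,

$$\langle r,(v,x-\xi)\rangle=\langle v,y-K\xi\rangle+\langle a-f,x-\xi\rangle.\tag{3.7}$$

In case (i), for every $N$ the last term is at least $N\|x-\xi\|-C_N$. We combine this with (3.6) and $\|y-K\xi\|\le\|K\|\|x-\xi\|+\|y-Kx\|$.

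In case (ii), averaging (3.6) with the coercivity estimate gives, for every $N$,

$$\langle v,y-K\xi\rangle\ge\tfrac12\|v\|+N\|y-K\xi\|-C_N.$$

Here $\|y-K\xi\|\ge k\|x-\xi\|-\|y-Kx\|$. By monotonicity, the last term of (3.7) is at least $-C\|x-\xi\|$.

In either case, taking $N$ large, we obtain a constant $C$ such that

$$\langle r,w\rangle\ge\tfrac12\|w\|-C(1+\|r\|)\quad\text{on }\operatorname{gph}M,$$

where $w=(v,x)$ and $\|w\|=\|v\|+\|x\|$. Considering the cases $\|w\|\ge2C$ and $\|w\|<2C$, we get (3.1) with $\rho=2C$. Theorem 3.1 provides a zero.

For the last assertion, (i) holds automatically. Write the same $M$ with $A_0$ in place of $A$ in $\mathbf T$ and with $B(v,x)=(-x,v+cx)$. Then $\langle B(v,x),(v,x)\rangle=c\|x\|^2$, and (3.5) follows from (3.2). ∎

**Corollary 3.6.** *Let $T$ be a bounded PSD mapping on a reflexive space $X$, and let $C\subset X$ be nonempty, closed, bounded and convex. Then there are $x\in C$ and $v\in T(x)$ with $\langle v,y-x\rangle\ge0$ for all $y\in C$. In particular, all values of $T$ are nonempty.*

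*Proof.* Take for $A$ the normal cone operator of $C$. For the last statement, let $C$ be a singleton. ∎

## 4. Coderivative and Resolvents

In Hilbert spaces, condition (1.1) has a global description. It is the set-valued analogue of Minty's theorem [19]. The necessity argument of [10, 22] and the proof in [11] also pass through resolvents, but there the resolvents are single-valued.

**Proposition 4.1.** *For $T:H\rightrightarrows H$ with nonempty closed graph, the following are equivalent:*

(i) *$T$ is a PSD mapping.*

(ii) *For all $\lambda>0$, $\kappa>1$, $z_0,z_1\in H$ and $x_0\in(I+\lambda T)^{-1}(z_0)$, there is $x_1\in(I+\lambda T)^{-1}(z_1)$ with $\|x_1-x_0\|\le\kappa\|z_1-z_0\|$.*

Thus (1.1) says that every resolvent is everywhere defined and nonexpansive for the Hausdorff distance.

*Proof.* (i)⇒(ii). We use the standard argument behind the coderivative criterion for Lipschitzian behavior [20, Chapter 4]. Let

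$$G=\{(x+\lambda v,x)\mid v\in T(x)\}.$$

If $(\alpha,\zeta)$ is a Fréchet normal to $G$, then $(\alpha+\zeta,\lambda\alpha)$ is one to $\operatorname{gph}T$. By (1.1), $\langle\alpha+\zeta,\alpha\rangle\le0$, so $\|\alpha\|\le\|\zeta\|$.

Choose $\eta>0$ with $\eta+\kappa^{-1}<1$, and give $G$ the complete metric $d$ induced by the norm $\eta\|z\|+\kappa^{-1}\|x\|$. Apply Ekeland's principle to $\varphi(z,x)=\|z-z_1\|$. It gives $(z,x)\in G$ that minimizes $\varphi+d(\cdot,(z,x))$ on $G$ and satisfies

$$\varphi(z,x)+d\big((z,x),(z_0,x_0)\big)\le\|z_0-z_1\|.$$

Suppose $z\ne z_1$. By the fuzzy sum rule [20, Theorem 2.33], for every $\delta>0$ there are a subgradient of the convex function $\varphi+d(\cdot,(z,x))$ and a Fréchet normal $(\alpha,\zeta)$ to $G$, both at points within $\delta$ of $(z,x)$, whose sum has norm at most $\delta$. For small $\delta$ this gives

$$\|\alpha\|\ge1-\eta-\delta>\kappa^{-1}+\delta\ge\|\zeta\|,$$

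a contradiction. Hence $z=z_1$, and $x_1=x$ works.

(ii)⇒(i). Let $(u^*,-u)$ be a normal at $(x,v)$. For $t>0$, (ii) gives $(x+h,v+k)\in\operatorname{gph}T$ with $h+\lambda k=-tu$ and $\|h\|\le\kappa t\|u\|$. By normality,

$$\langle u+\lambda u^*,h\rangle+t\|u\|^2=\lambda\big(\langle u^*,h\rangle-\langle u,k\rangle\big)\le o(t).$$

Letting $t\downarrow0$ and $\kappa\downarrow1$ yields $\|u\|\le\|u+\lambda u^*\|$. Squaring and letting $\lambda\downarrow0$ gives $\langle u^*,u\rangle\ge0$. ∎

**Remark 4.2.** Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be upper semicontinuous with nonempty compact convex values. Then (1.1) is equivalent to the relaxed one-sided Lipschitz condition for $-T$ with constant $0$: for $v\in T(x)$ and any $x'$ there is $v'\in T(x')$ with $\langle v'-v,x'-x\rangle\ge0$. One implication follows from Lemma 3.5 and compactness. The other follows from the resolvent estimate of [3, Theorem 4] and Proposition 4.1. For nonconvex values the two conditions differ, as Example 3.2 shows.

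Proposition 4.1 lets us pass from pointwise conditions to function spaces. We use Aumann's selection theorem [9, Theorem III.22]: over a complete finite measure space, a product-measurable set with nonempty sections in a Polish space has a measurable selection.

**Corollary 4.3.** *Let $H$ be separable and let $(\Omega,\mu)$ be a complete finite measure space. Let $T:\Omega\times H\rightrightarrows H$ have product-measurable graph, with $T(\omega,\cdot)$ a PSD mapping for almost every $\omega$. Suppose $\|v\|\le m(\omega)+\ell\|x\|$ for $v\in T(\omega,x)$, where $m\in L^2$. Then*

$$\mathcal T(x)=\{v\in L^2(\Omega;H)\mid v(\omega)\in T(\omega,x(\omega))\text{ a.e.}\}$$

*is a bounded PSD mapping on $L^2(\Omega;H)$.*

*Proof.* Boundedness is clear. Closedness of the graph follows by passing to subsequences that converge almost everywhere. By Lemma 3.5, almost every $\operatorname{gph}T(\omega,\cdot)$ contains a point $(y,v)$ with $\|y\|\le1$. A measurable selection of such points belongs to $\operatorname{gph}\mathcal T$.

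Now apply Proposition 4.1(ii) at almost every $\omega$ and select $x_1(\omega)$ measurably. The pointwise estimate shows that $x_1\in L^2$ and that $\mathcal T$ satisfies (ii). ∎

**Example 4.4.** Let $\Omega\subset\mathbb R^N$ be bounded and open, let $2\le p<\infty$, and let $G$ be a PSD mapping on $\mathbb R^N$ of linear growth. Apply Theorem 3.4(i) with $X=W_0^{1,p}(\Omega)$, $Y=L^2(\Omega;\mathbb R^N)$, $K=\nabla$ and $A=-\Delta_p$. For every $f\in X^*$ we obtain $u\in X$ and $z\in Y$ with

$$-\Delta_pu-\operatorname{div}z=f,\qquad z\in G(\nabla u)\ \text{ a.e.}$$

The law $G$ may be discontinuous and nonconvex-valued, although it acts on the highest derivatives.

## 5. Coderivative and Differential Inclusions

Let $H$ be separable, let $A$ be maximal monotone on $H$, and fix $b>0$. For $x_0\in\overline{\operatorname{dom}A}$ and $f\in L^1(0,b;H)$, let $U(x_0,f)\in C([0,b];H)$ be the unique weak solution of $\dot u+A(u)\ni f$, $u(0)=x_0$ [5, Theorem 3.4]. For $A=0$ it is $x_0+\int_0^tf$.

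The difference $d$ of two weak solutions with right-hand sides $f,\hat f$ satisfies, for $s\le t$,

$$\tfrac12\|d(t)\|^2\le\tfrac12\|d(s)\|^2+\int_s^t\langle f-\hat f,d\rangle,\qquad\|d(t)\|\le\|d(s)\|+\int_s^t\|f-\hat f\|.\tag{5.1}$$

See [5, Chapter III]. We consider

$$\dot x(t)+A(x(t))+T(t,x(t))\ni0,\qquad x(0)=x_0.\tag{5.2}$$

A *solution* is a function $x=U(x_0,-v)$ with $v\in L^2(0,b;H)$ and $v(t)\in T(t,x(t))$ a.e. We make three assumptions.

**(H1)** The graph of $T:[0,b]\times H\rightrightarrows H$ is Lebesgue $\otimes$ Borel measurable, and $\operatorname{gph}T(t,\cdot)$ is nonempty and closed for a.e. $t$.

**(H2)** There are $m\in L^2(0,b)$ and $\ell\ge0$ with $\|v\|\le m(t)+\ell\|x\|$ for all $v\in T(t,x)$.

**(H3)** There is $\sigma\in\mathbb R$ such that, for a.e. $t$, $\langle u^*,u\rangle\ge-\sigma\|u\|^2$ whenever $u^*\in\widehat D^*T(t,\cdot)(x,v)(u)$.

**Theorem 5.1.** *Assume* (H1)–(H3) *and let $x_0\in\overline{\operatorname{dom}A}$.*

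(a) *Problem* (5.2) *has a solution on $[0,b]$.*

(b) *Let $\bar x=U(\bar x_0,h-g)$, where $\bar x_0\in\overline{\operatorname{dom}A}$, $h\in L^1(0,b;H)$, $g\in L^2(0,b;H)$ and $g(t)\in\overline{\operatorname{co}}\,T(t,\bar x(t))$ a.e. For every $\varepsilon>0$ there is a solution $x$ of* (5.2) *such that, for all $t\in[0,b]$,*

$$\|x(t)-\bar x(t)\|\le e^{\sigma t}\|x_0-\bar x_0\|+\int_0^te^{\sigma(t-s)}\|h(s)\|\,ds+\varepsilon.\tag{5.3}$$

Neither (H3) nor (H2) can be deleted from this statement.

**Example 5.2.** Let $H=\mathbb R$ and $A=0$.

For the mapping of Example 3.2, (H1) and (H2) hold. Along any solution $|x|$ is nonincreasing, so a solution starting at $0$ would vanish identically. Since $0\notin T(0)$, there is none.

The mapping with graph $(\mathbb R\times\{-1\})\cup(\{0\}\times\mathbb R)$ is PSD, being a union of two maximal monotone graphs, but it violates (H2). It has the solution $\bar x\equiv0$. The only solution starting at $x_0>0$ is $x_0+t$, so (5.3) fails.

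*Proof of Theorem 5.1.* *Step 1: existence.* Put $\omega=|\sigma|+1$, and let $\mathcal H$ be $L^2(0,b;H)$ with the weight $e^{-2\omega t}$. Define $\mathcal A$ on $\mathcal H$ by

$$f\in\mathcal A(u)\iff u=U(x_0,f).$$

For two elements of its graph, put $\Theta(t)=\int_0^t\langle f-\hat f,d\rangle$. By (5.1), $\Theta\ge\frac12\|d\|^2$. Integration by parts gives

$$\langle f-\hat f,d\rangle_{\mathcal H}=e^{-2\omega b}\Theta(b)+2\omega\int_0^be^{-2\omega t}\Theta(t)\,dt\ge\omega\|d\|_{\mathcal H}^2.$$

Thus $\mathcal A_0=\mathcal A-\omega I$ is monotone. It is maximal by Minty's theorem, because $\mathcal A_0+\omega I=\mathcal A$ is surjective.

By Corollary 4.3, the superposition operator $\mathcal T$ of $T(t,\cdot)+\sigma I$ is a bounded PSD mapping on $\mathcal H$. The solutions of (5.2) are exactly the zeros of

$$\mathcal A_0+(\omega-\sigma)I+\mathcal T.$$

Since $\omega-\sigma>0$, Theorem 3.4 proves (a).

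*Step 2: approximate solutions near $\bar x$.* Fix $\delta\in(0,1)$. For every $p\in H$ and a.e. $t$ there is $(y,v)\in\operatorname{gph}T(t,\cdot)$ with

$$\|y-\bar x(t)-p\|\le\delta,\qquad\langle v-g(t),p\rangle\ge-\sigma\|p\|^2-\delta.\tag{5.4}$$

To see this, choose $\bar v\in T(t,\bar x(t))$ with $\langle\bar v-g(t),p\rangle\ge-\delta/2$. Then apply Lemma 3.5 to $T(t,\cdot)+\sigma I$ at $(\bar x(t),\bar v+\sigma\bar x(t))$, with a sufficiently small tolerance.

We construct $y$, $v$ and $u=U(x_0,-v)$ on successive intervals, starting from $t_0=0$. Given $u(t_i)$, put $p_i=u(t_i)-\bar x(t_i)$. Choose a measurable pair $(y,v)$ on $[t_i,b]$ satisfying (5.4) with $p=p_i$; it is square integrable by (H2). Use this pair until the first time $t_{i+1}$ at which $\|u-\bar x-p_i\|=\delta$, or until $b$ if there is no such time.

Wherever these functions are defined, $\|y-u\|\le2\delta$, and hence $\|v\|\le m+\ell(\|u\|+2)$. Compare $u$ with $U(x_0,0)$ by (5.1) and apply Gronwall's lemma. This bounds $u$ uniformly, and bounds $\|v\|$ by a fixed $L^2$ function, independently of $\delta$ and $i$.

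The construction reaches $b$ after finitely many steps. Otherwise $t_i\uparrow t_*$ and $v$ is integrable on $[0,t_*)$, so $u$ extends continuously to $t_*$. This contradicts $\|p_{i+1}-p_i\|=\delta$.

Put $d=u-\bar x$. On $[t_i,t_{i+1}]$ we have $\|d-p_i\|\le\delta$. So (5.4) and the preceding bounds give

$$\langle v-g,d\rangle\ge-\sigma\|d\|^2-\delta k$$

with a nonnegative $k\in L^1(0,b)$ independent of $\delta$. By (5.1), in the sense of distributions,

$$\tfrac12\tfrac{d}{dt}\|d\|^2\le\sigma\|d\|^2+\|h\|\|d\|+\delta k.$$

Multiply by $e^{-2\sigma t}$, integrate, and use the quadratic Gronwall lemma [5, Lemma A.5]. We obtain, with $C$ independent of $\delta$,

$$\|u(t)-\bar x(t)\|\le e^{\sigma t}\|x_0-\bar x_0\|+\int_0^te^{\sigma(t-s)}\|h(s)\|\,ds+C\sqrt\delta.\tag{5.5}$$

*Step 3: correction to exact solutions.* Let $(u_n,y_n,v_n)$ be the functions constructed for $\delta=\delta_n\downarrow0$. They are bounded in $\mathcal H$, and

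$$-v_n-\sigma u_n\in\big(\mathcal A_0+(\omega-\sigma)I\big)(u_n),\qquad v_n+\sigma y_n\in\mathcal T(y_n),\qquad y_n-u_n\to0.$$

By (3.5) there are solutions $x_n=U(x_0,-\tilde v_n)$ of (5.2) with $x_n-u_n\to0$ in $L^2$. By (H2), the functions $\tilde v_n$ are bounded in $L^2$. Hence (5.1) gives

$$\sup_t\|x_n(t)-u_n(t)\|^2\le2\|\tilde v_n-v_n\|_{L^2}\|x_n-u_n\|_{L^2}\to0.$$

Together with (5.5), this proves (5.3) for $x=x_n$ and large $n$. ∎

Taking $h=0$ and $\bar x_0=x_0$ gives the relaxation theorem.

**Corollary 5.3.** *Under* (H1)–(H3), *the solutions of* (5.2) *are uniformly dense among the solutions of $\dot x+A(x)+\overline{\operatorname{co}}\,T(t,x)\ni0$, $x(0)=x_0$.*

The next special case is of interest already for $H=\mathbb R^n$. It supplies a class of the kind anticipated in [15].

**Corollary 5.4.** *Let $T$ be a PSD mapping of linear growth on a separable Hilbert space. For every $x_0$, the inclusion $\dot x\in-T(x)$, $x(0)=x_0$, has an absolutely continuous solution on $[0,b]$. The reachable set at each time is a nonexpansive function of $x_0$ for the Hausdorff distance.*

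*Proof.* Apply Theorem 5.1 with $A=0$, $\sigma=0$ and $h=0$. ∎

**Remark 5.5.** No compactness of the semigroup generated by $-A$ is needed. For instance, let $G$ be a PSD mapping of linear growth on $\mathbb R^n$. By Corollary 4.3, Theorem 5.1 applies to the wave system $u_{tt}-\Delta u+G(u_t)\ni0$ on a bounded domain, in the energy space $H_0^1\times L^2$.

**Remark 5.6.** Estimate (5.3) controls states only, whereas Filippov's theorem for Lipschitz mappings also controls velocities. We also do not know whether the existence assertion of Corollary 5.4 holds for $x_0\in\operatorname{dom}T$ without any growth assumption. Example 5.2 shows that the stability assertion does not.
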